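# Asymptotically Optimal Bandits without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graves–Lai constant $c^*(P)$ is the best coefficient of $\log n$ in the regret on a bandit instance $P$ that never changes. We show that it also governs bandits in which an adaptive adversary chooses a new instance in every round. For any compact model class with finitely many actions and rewards of bounded second moment, we construct a single policy with the following property. If the adversary stays in a convex set $K$ of instances with the same optimal actions, then the regret is at most $(\max_{P\in K}c^*(P)+o(1))\log n$. The policy does not know $K$, and ties are allowed. Under a regularity condition on the Graves–Lai program, no consistent policy does better, even against a stationary adversary. As applications, we determine the optimal constants for linear bandits with an adversarial baseline and for stochastically constrained adversarial bandits.

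## 1 Introduction

In a stochastic bandit problem, a learner repeatedly selects an action $x_t$ from a finite set $\mathcal X$ and receives an observation $y_t$ whose distribution depends on that action. In the linear model, the observation is the reward $y_t=\langle x_t,\theta\rangle+\epsilon_t$. The regret $R_n$ is the expected reward lost over $n$ rounds relative to an optimal action. On a fixed instance, the optimal regret grows like $c^*\log n$, where $c^*$ is the least cost of gathering enough information to exclude the instances with a different optimal action (Lai and Robbins, 1985; Graves and Lai, 1997).

This theory assumes that the law of the environment is fixed. Often the identity of the best action is much more stable than the reward distributions. A standard example is the *confounded*, or *semiparametric*, linear bandit
$$y_t=\langle x_t,\theta\rangle+b_t+\epsilon_t,\qquad |b_t|\le B,\tag{1}$$
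where an adversary chooses the baseline $b_t$ knowing the past but not $x_t$ (Greenewald et al., 2017; Krishnamurthy et al., 2018). Another is the *stochastically constrained* adversarial bandit, in which only the gaps between the means are fixed (Wei and Luo, 2018; Zimmert and Seldin, 2021). Logarithmic regret is possible in both models. We ask for its optimal coefficient.

For stationary instances, the constant $c^*$ is attained in linear bandits (Lattimore and Szepesvári, 2017), in structured bandits (Combes et al., 2017) and in general decision problems (Dong and Ma, 2023; Wagenmaker and Foster, 2023). Degenne et al. (2020) and Tirinzoni et al. (2020) attain it by primal-dual updates. Our starting point is the work of Kirschner, Lattimore, Vernade and Szepesvári (2021). They show that information-directed sampling is a randomized primal-dual method, whose dual weights range over convex pieces of the set of alternatives, and that it combines asymptotic optimality with a worst-case guarantee.

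For changing instances, the known results concern rates. In model (1), Kim et al. (2025) prove a logarithmic bound and a nearly minimax bound; see also Kirschner and Krause (2021), and Kim (2026) for best arm identification. Zimmert and Seldin (2021) obtain the optimal order in the stochastically constrained model. Adversaries confined to general sets of distributions are studied by Kosoy (2024) and Chen and Rakhlin (2025). To our knowledge, the optimal constant has not been determined in any of these settings.

**Contributions.** We prove that, to first order, an adaptive adversary is no more harmful than the worst stationary mixture of the instances available to it (Theorem 5). One policy achieves this for all convex sets of instances with the same optimal actions. If the time average of the instances converges, the policy pays at most the constant of the limit. It also inherits the worst-case rate of a base policy (Theorem 4). Section 3 gives the exact constants for the two models above. In model (1), the constant grows like $B^2/\pi^2$ times a Gaussian constant, although the variance of the disturbance can be $1+B^2$.

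There are two obstacles. First, the likelihood ratio against a fixed alternative is not a valid test when the alternative moves. We use tests that are valid on a whole convex set, an idea from adversarial hypothesis testing and the theory of e-values (Brandão et al., 2020; Grünwald et al., 2024).

Second, the adversary can respond to the learner's allocation. In general no allocation of cost $\max_K c^*$ is informative enough for every instance in $K$, so there is no fixed target to track. We hold the dual variables fixed over long blocks and run a no-regret learner inside each block. Blocks of this kind appear in the approachability algorithm of Mannor et al. (2014), which builds on Blackwell (1956). Guarantees that adapt to an unknown convex set of moves are due to Bernstein et al. (2014), and comparison with blockwise optima appears in Neely (2010).

**Notation.** Spaces of probability measures carry the weak topology. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version and $\Pi_C$ for Euclidean projection onto $C$. We set $u_+=\max(u,0)$ and $0\cdot\infty=0$. On a Polish space, the Donsker–Varadhan formula can be written as
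$$\mathrm{KL}(\mu\|\mu')=\sup_{f\text{ bounded, continuous}}\ \int f\,d\mu-\int(e^f-1)\,d\mu'.\tag{2}$$
In particular, $\mathrm{KL}$ is lower semicontinuous.

### 1.1 Setting

There are $k=|\mathcal X|\ge2$ actions. Observations lie in a Polish space, and the reward is a known continuous function $r(y)$ of the observation. Side observations are therefore allowed. An *instance* is a tuple $P=(P_x)_{x\in\mathcal X}$ of observation laws.

The learner knows a compact class $\mathcal P$ of instances, which need not be convex. We assume that $\int r^2dP_x$ is bounded on $\mathcal P$, and scale $r$ so that the bound is $1$. The gaps
$$\Delta_P(x)=\max_z\int r\,dP_z-\int r\,dP_x$$
then lie in $[0,2]$ and are continuous in $P$.

A *regime* is a nonempty compact convex set $K\subset\mathcal P$ on which some action is optimal throughout. The gaps are affine on a regime. We call $K$ *separated* if all $P\in K$ have the same set $S^*$ of optimal actions. In that case $\Delta_{\min}=\min_{P\in K,\,x\notin S^*}\Delta_P(x)$ is positive. Every singleton is a separated regime.

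In round $t$, the adversary chooses $P_t\in K$ using the entire past and private randomness. The learner, who knows neither $P_t$ nor $K$, draws $x_t$ using fresh randomness and observes $y_t\sim P_{t,x_t}$. The regret is
$$R_n=\mathbb E\Big[\sum_{t=1}^n\Delta_{P_t}(x_t)\Big],$$
and $R_n(K)$ is its supremum over adversaries in $K$. We write $\mathbb E_t$ for expectation given the past and $P_t$.

Convexity of $K$ is natural, because an adversary can realize mixtures by randomizing. To model an adversary restricted to a non-convex set, one includes the closed convex hull of that set in $\mathcal P$.

**Asymptotic Lower Bound.** For nonempty $S\subset\mathcal X$, let $\mathcal C(S)$ be the closure of the set of $Q\in\mathcal P$ for which no action in $S$ is optimal. If $P$ has optimal set $S^*$, define
$$c^*(P)=\inf_{\alpha\in\mathbb R_{\ge0}^{\mathcal X}}\sum_x\alpha(x)\Delta_P(x)\quad\text{s.t.}\quad\sum_x\alpha(x)\,\mathrm{KL}(P_x\|Q_x)\ge1\ \ \text{for all }Q\in\mathcal C(S^*).\tag{3}$$
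This is finite, because $\mathcal C(S^*)$ is compact and does not contain $P$.

Call $Q\in\mathcal P$ *confusing* if $Q_x=P_x$ for all $x\in S^*$ and no action in $S^*$ is optimal for $Q$. Let $c_0(P)\le c^*(P)$ be the value of (3) with constraints only for confusing $Q$. We call $P$ *regular* if $c_0(P)=c^*(P)$. The two programs can differ only through boundary points of the set of alternatives (Lemma 10). We verify regularity in both applications.

A policy is *consistent* if $R_n(\{P\})=o(n^p)$ for all $P\in\mathcal P$ and $p>0$. The adversary may hold the instance fixed, so the classical lower bound applies. Its short proof is recalled in Appendix A.1.

**Theorem 1 (Graves and Lai, 1997; Combes et al., 2017).** *For every consistent policy and every regime $K$,*
$$\liminf_{n\to\infty}\frac{R_n(K)}{\log n}\ge\sup_{P\in K}c_0(P).$$

## 2 A Primal-Dual Policy for Changing Instances

The policy maintains a set $S$ of candidate optimal actions. In most rounds it follows a *base policy* that plays only actions in $S$. Any base policy suffices for the asymptotic result. With probability roughly $1/t$, it instead collects evidence that $S$ contains an optimal action.

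**Schedule.** Let $\tau_s=\sum_{u=1}^su^{10}$. For $s\ge2$, *stage* $s$ consists of the rounds $t$ with $\tau_{s-1}<\log t\le\tau_s$. In this stage we use
$$D=D_s=\lceil\log(s+2)\rceil,\qquad\rho_s=1+1/D,\qquad\beta_s=\tau_s+\log(k^2s^3).$$
Each stage begins with two screening steps. We divide $(\tau_{s-1},\tau_s]$ into $s^5$ intervals of length $s^5$, and group the remaining rounds into *blocks* according to the interval that contains $\log t$. A stage always ends on schedule.

The weight and the average instance of block $i$ are
$$H_i=\sum_{t\in i}\frac1t,\qquad\bar P_i=\frac1{H_i}\sum_{t\in i}\frac{P_t}{t}\in K.$$
For large $s$, every block has $|H_i-s^5|\le1$, and the total weight $W_s$ of the stage satisfies $|W_s-s^{10}|\le1$.

**Screening.** Let $\bar r$ be $r$ clipped to $[-D^2,D^2]$. Since $|r-\bar r|\le r^2/D^2$, clipping changes each mean by at most $D^{-2}$. The procedure $\mathrm{Screen}(S,\beta)$ plays uniformly on $S$ for $m=\lceil D^6\beta\rceil$ rounds and computes
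$$\hat r(x)=\frac{|S|}m\sum_t\bar r(y_t)\mathbf 1\{x_t=x\}.$$
It returns $\{x\in S:\hat r(x)\ge\max_{z\in S}\hat r(z)-2k/D\}$.

**Plans and Information Gain.** A *plan* $a$ for $S$ consists of an allocation $\alpha_a\in\mathbb R^{\mathcal X}_{\ge0}$ and finitely many bounded continuous *tests* $f_{a,1},\dots,f_{a,m_a}$, which are functions of $(x,y)$. We require that for every nonempty compact convex $N\subset\mathcal C(S)$, some test $l$ is *valid on $N$*:
$$\sum_x\alpha_a(x)\int\big(e^{f_{a,l}(x,y)}-1\big)\,Q_x(dy)\le0\qquad\text{for all }Q\in N.\tag{4}$$
This condition concerns an average over actions, which is why the policy randomizes. The *cost* and the *information gains* of the plan at $P$ are
$$C_a(P)=\sum_x\alpha_a(x)\Delta_P(x),\qquad I_{a,l}(P)=\sum_x\alpha_a(x)\int f_{a,l}(x,y)\,P_x(dy).$$
The next lemma says that validity on convex sets does not increase the constant. It is proved in Appendix A.2.

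**Lemma 2.** *For every $S$ there is a sequence of plans for $S$ with the following property. If $P$ has optimal set $S$ and $c>c^*(P)$, then some plan $a$ in the sequence satisfies $C_a(P)<c$ and $\min_lI_{a,l}(P)>1$. Moreover, $c^*$ is upper semicontinuous on every separated regime.*

Fix these sequences, each starting with the trivial plan $\alpha=0$, $f=0$. In stage $s$, let $A=A_s(S)$ be the longest initial segment for which
$$|A|\le D,\qquad\prod_{a\in A}m_a\le D,\qquad\|\alpha_a\|_1\le D,\qquad\|f_{a,l}\|_\infty\le D.$$
The dual variables are indexed by $J=\prod_{a\in A}\{1,\dots,m_a\}$. An element $j=(j_a)_{a\in A}$ selects one test from each plan. We write
$$f_a=(f_{a,j_a})_{j\in J},\qquad I_a(P)=(I_{a,j_a}(P))_{j\in J}.$$
For multipliers $\lambda\in[0,s^2]^J$ and a reference action $\hat x\in S$, let
$$g_a(x,y)=\alpha_a(x)\big(\langle\lambda,f_a(x,y)\rangle+\bar r(y)\big)-\mathbf 1\{x=\hat x\}\,\|\alpha_a\|_1\,\bar r(y).$$
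The function $L(a,P)=\sum_x\int g_a(x,y)P_x(dy)$ is affine in $P$. If $\hat x$ is optimal for $P$, it approximates the Lagrangian payoff:
$$\big|L(a,P)-\big(\langle\lambda,I_a(P)\rangle-C_a(P)\big)\big|\le2/D.\tag{5}$$

---

**Algorithm 1.** Set $\Gamma(S)=0$ for all $S$, and play arbitrarily in rounds 1 and 2. In stage $s=2,3,\dots$:

1. Set $S'\leftarrow\mathrm{Screen}(\mathcal X,\log(k^2s^2))$.
2. If $\Gamma(S')<\beta_s$, set $S'\leftarrow\mathcal X$.
3. Set $S\leftarrow\mathrm{Screen}(S',\beta_s)$. Choose $\hat x\in S$, start a fresh base policy on $S$, and set $\lambda\leftarrow0$.
4. For each block $i$, let $p$ be uniform on $A$ and set $e_i\leftarrow0\in\mathbb R^J$. In each round $t$ of the block, do exactly one of the following.
   - *Probe.* For each $(a,x)$, with probability $p(a)\alpha_a(x)/t$, play $x$ and add $f_a(x,y_t)$ to $e_i$.
   - *Survey.* For each $x$, with probability $1/(kDt)$, play $x$. Set $\hat g_t=kD\,(g_a(x,y_t))_{a\in A}$ and $p\leftarrow\Pi_{\text{simplex}}(p+s^{-9/2}\hat g_t)$.
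   - Otherwise, perform one step of the base policy.

   At the end of the block, set $v_i=\rho_sH_i\mathbf 1-e_i$ and $\lambda\leftarrow\Pi_{[0,s^2]^J}(\lambda+s^{-11/2}v_i)$.
5. Add $\gamma_s=\min_{j\in J}\sum_ie_i(j)$ to $\Gamma(S)$.

---

The probabilities of a probe and a survey sum to at most $(D+1/D)/t\le1$. We write $S'_s$ and $S_s$ for the sets after steps 2 and 3, and $\Gamma_s$ for the accumulated evidence at the start of stage $s$.

**Computational Complexity.** Algorithm 1 is designed to establish what is statistically possible. The plans come from a compactness argument and the schedule is not optimized. We make no claim of computational efficiency or of small lower-order terms.

### 2.1 Regret Bounds

Call a set of actions *safe* if it contains an action that is optimal throughout $K$. Both regret bounds rely on the following lemma.

**Lemma 3.** *For every regime, adversary and stage, $\mathbb P[S_s\text{ is not safe}]\le2e^{-\tau_s}s^{-2}$. If $K$ is separated and $4k/D_s<\Delta_{\min}$, then step 1 returns $S^*$ with probability at least $1-s^{-2}$, and*
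$$\mathbb P[S_s\not\subset S^*]\le2e^{-\tau_s}s^{-2},\qquad\mathbb P[S_s\ne S^*]\le2s^{-2}.$$

*Proof.* Consider a call $\mathrm{Screen}(S,\beta)$ with safe $S$. Each difference $\hat r(x)-\hat r(z)$ is an average of $m$ terms in $[-kD^2,kD^2]$. By the Azuma–Hoeffding inequality, it exceeds the average of their conditional means by more than $\sqrt2k/D$ with probability at most $e^{-m/D^6}\le e^{-\beta}$. Clipping adds an error of at most $2/D^2$.

Hence, with probability at least $1-k^2e^{-\beta}$, all differences are within $2k/D$ of the time-averaged differences of mean rewards. On this event the output retains every action of $S$ that is optimal throughout $K$. If $K$ is separated and $4k/D<\Delta_{\min}$, the output is exactly $S\cap S^*$.

Next, let $S$ be unsafe. Each $x\in S$ has a positive gap at some instance of $K$. The gaps are affine and nonnegative on $K$, so all actions of $S$ have positive gaps at the average $P^\circ$ of these instances. The same holds at $(1-\delta)Q+\delta P^\circ$ for any $Q\in K$ and $\delta\in(0,1]$. Letting $\delta\to0$ shows that $K\subset\mathcal C(S)$. Every plan $a$ for $S$ therefore has a test $l_a$ that is valid on $K$.

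Let $X_t=f_{a,l_a}(x_t,y_t)$ if round $t$ is a probe for plan $a$ in a stage with candidate set $S$, and let $X_t=0$ otherwise. In the blocks of such a stage, (4) gives
$$\mathbb E_t[e^{X_t}]=1+\frac1t\sum_ap_t(a)\sum_x\alpha_a(x)\int\big(e^{f_{a,l_a}(x,y)}-1\big)P_{t,x}(dy)\le1.$$
Thus $\exp(\sum_{t'\le t}X_{t'})$ is a supermartingale. At the start of stage $s$ it is at least $e^{\Gamma_s(S)}$, because step 5 takes a minimum over all choices of tests.

Apply this to the first, second, and each later distinct candidate set used by the algorithm, whenever that set is unsafe. Each set is known before its first probe, and fewer than $s$ sets are used before stage $s$. Unused sets have $\Gamma_s=0$. Markov's inequality now gives $\mathbb P[S'_s\text{ is not safe}]\le se^{-\beta_s}$.

Both exponentially small bounds follow, since $(s+k^2)e^{-\beta_s}\le2e^{-\tau_s}s^{-2}$. In the separated case, step 1 returns $S^*$ except with probability $s^{-2}$. When it does, $S'_s\in\{S^*,\mathcal X\}$, and step 3 returns $S^*$ except with probability $k^2e^{-\beta_s}\le s^{-2}$. ∎

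The first regret bound places no condition on the size of the gaps.

**Theorem 4 (Worst-case regret).** *Let $K$ be a regime, and let $U(n)/\sqrt n$ be nondecreasing. Suppose that the base policy on every safe set has regret at most $U(n)$ against all adversaries in $K$, for all $n$. Then, for $n\ge3$, Algorithm 1 satisfies*
$$R_n(K)\le3U(n)+O\big(\log(n)\log(kn)\big),$$
*with a universal implied constant.*

*Proof.* Let round $n$ lie in stage $s$, so that $\tau_s=O(\log n)$ and $s=O((\log n)^{1/11})$. Screening takes $O(sD_s^6\beta_s)$ rounds in total. The expected number of probes and surveys is $O(D_s\log n)$. Both are $O(\log(n)\log(kn))$. By Lemma 3, stages with an unsafe set cost at most $\sum_u4/u^2$.

In a stage $u$ with a safe set, the base policy faces an adversary in $K$, namely one that simulates the original adversary and the rest of Algorithm 1. Since gaps are nonnegative, its regret is at most $U(\min(n,e^{\tau_u}))$. The sum of these terms is at most
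$$U(n)\Big(1+\sum_{2\le u<s}e^{(\tau_u-\tau_{s-1})/2}\Big)\le3U(n).\qquad∎$$

We now state the main result.

**Theorem 5 (Asymptotic regret).** *For every separated regime $K$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\frac{R_n(K)}{\log n}\le\max_{P\in K}c^*(P).\tag{6}$$
*In particular, it is consistent. If some maximizer is regular, then $R_n(K)/\log n$ converges to the right-hand side, and no consistent policy has a smaller limit inferior.*

*Moreover, for any adversary in $K$ such that $\frac1n\sum_{t\le n}P_t$ converges almost surely to a possibly random instance $P_\infty$,*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\mathbb E[c^*(P_\infty)].\tag{7}$$

The main step is one inequality that controls both the regret of a stage and its shortfall in evidence. Below, $\tilde O$ hides factors polynomial in $D_s$. Implied constants, and the meaning of "large $s$", may depend on $k$, the plans, $K$, $\varphi$ and $\varepsilon$. They never depend on the adversary.

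**Lemma 6.** *Let $K$ be separated, let $\varphi\ge c^*$ be continuous on $K$, and let $\varepsilon>0$. Let $\mathrm{Reg}_s$ be the sum of the gaps incurred in the blocks of stage $s$. For large $s$, conditionally on any history up to step 3 with $S_s=S^*$,*
$$\mathbb E\big[\mathrm{Reg}_s+s^2(\rho_sW_s-\gamma_s)_+\big]\le\mathbb E\Big[\sum_iH_i\,\varphi(\bar P_i)\Big]+2\varepsilon W_s.$$

*Proof.* Consider the set of $P\in K$ for which some $a\in A_s(S^*)$ satisfies
$$C_a(P)<\varphi(P)+\varepsilon,\qquad\min_lI_{a,l}(P)>\rho_s.\tag{8}$$
These sets are relatively open and increase with $s$. By Lemma 2 they cover $K$. By compactness they equal $K$ for large $s$.

We use the pathwise bound for projected gradient ascent (Zinkevich, 2003). On a closed convex set of diameter $\ell$, with step size $\eta$, iterates $w_t$ and gradients $h_t$,
$$\max_w\sum_t\langle w-w_t,h_t\rangle\le\frac{\ell^2}{2\eta}+\frac\eta2\sum_t\|h_t\|^2.\tag{9}$$

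*Primal step.* Fix a block $i$ with multipliers $\lambda_i$, and set $\hat g_t=0$ outside surveys. Since $|g_a|=\tilde O(s^2)$,
$$\mathbb E_t[\hat g_t(a)]=\frac{L(a,P_t)}t,\qquad\mathbb E\sum_{t\in i}\|\hat g_t\|^2=\tilde O(s^4H_i)=\tilde O(s^9).$$
Orthogonality of martingale increments and the fact that $L$ is affine give
$$\mathbb E\max_a\Big|\sum_{t\in i}\hat g_t(a)-H_iL(a,\bar P_i)\Big|\le\Big(\mathbb E\sum_{t\in i}\|\hat g_t\|^2\Big)^{1/2}=\tilde O(s^{9/2}).$$
Together with (9) for $\eta=s^{-9/2}$, this yields
$$\mathbb E\sum_{t\in i}\frac1t\sum_ap_t(a)L(a,P_t)\ge\mathbb E\Big[H_i\max_aL(a,\bar P_i)\Big]-\tilde O(s^{9/2}).\tag{10}$$
The maximum is inside the expectation, so we may use the plan that (8) provides for the realized average $\bar P_i\in K$. By (5) and $\lambda_i\ge0$,
$$\max_aL(a,\bar P_i)\ge\rho_s\langle\lambda_i,\mathbf 1\rangle-\varphi(\bar P_i)-\varepsilon-2/D.$$

Now consider the left-hand side of (10). The conditional mean of the increment of $e_i$ in round $t$ is $t^{-1}\sum_ap_t(a)I_a(P_t)$. The base policy plays in $S^*$ and incurs no regret. The conditional regret of round $t$ is therefore at most $t^{-1}\big(\sum_ap_t(a)C_a(P_t)+2/D\big)$.

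Let $\mathrm{Reg}^{(i)}$ be the sum of the gaps incurred in the block. By (5), the left-hand side of (10) is at most $\mathbb E[\langle\lambda_i,e_i\rangle-\mathrm{Reg}^{(i)}]+4H_i/D$. Rearranging gives
$$\mathbb E\big[\mathrm{Reg}^{(i)}+\langle\lambda_i,v_i\rangle\big]\le H_i\,\mathbb E\big[\varphi(\bar P_i)+\varepsilon+6/D\big]+\tilde O(s^{9/2}).\tag{11}$$

*Dual step.* The number of probes in a block is stochastically dominated by a sum of independent Bernoulli variables with means $D/t$. Hence $\mathbb E\|v_i\|^2=\tilde O(s^{10})$. The box $[0,s^2]^J$ has squared diameter at most $Ds^4$, and there are $s^5$ blocks. Thus (9) with $\eta=s^{-11/2}$ gives
$$\mathbb E\sum_i\langle\lambda_i,v_i\rangle\ge\mathbb E\max_{\lambda\in[0,s^2]^J}\Big\langle\lambda,\sum_iv_i\Big\rangle-\tilde O(s^{19/2})\ge s^2\,\mathbb E(\rho_sW_s-\gamma_s)_+-\tilde O(s^{19/2}).$$
Sum (11) over the blocks and insert this bound. The remaining error $6W_s/D+\tilde O(s^{19/2})$ is at most $\varepsilon W_s$ for large $s$. ∎

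*Proof of Theorem 5.* Fix $\varphi$ and $\varepsilon$ as in Lemma 6.

*The evidence keeps ahead of the threshold.* Let
$$Z_u=\big(\rho_u(u^{10}-1)-\gamma_u\mathbf 1\{S_u=S^*\}\big)_+.$$
Regret is nonnegative and $\varphi$ is bounded, so Lemma 6 gives $\mathbb E[Z_u\mathbf 1\{S_u=S^*\}]=O(u^8)$ for large $u$. By Lemma 3, the event $S_u\ne S^*$ also contributes $O(u^8)$. For each of the finitely many earlier stages, $\mathbb EZ_u$ is bounded uniformly over adversaries. Hence $\sum_{u<s}\mathbb EZ_u=O(s^9)$.

Since $\rho_u\ge\rho_s$ for $u<s$, and $\tau_s-\tau_{s-1}=O(\tau_s/s)$, we have for large $s$
$$\Gamma_s(S^*)-\beta_s\ge\rho_s(\tau_{s-1}-s)-\beta_s-\sum_{u<s}Z_u\ge\frac{\tau_s}{2D_s}-\sum_{u<s}Z_u.$$
As $\tau_s\sim s^{11}/11$, Markov's inequality gives $\mathbb P[\Gamma_s(S^*)<\beta_s]=\tilde O(s^{-2})$. With Lemma 3, it follows that $\mathbb P[S'_s\ne S^*]=\tilde O(s^{-2})$.

*The regret of a large stage.* There are five contributions.

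- Step 1 takes $\tilde O(1)$ rounds.
- Step 3 takes $\tilde O(s^{11})$ rounds and is free if $S'_s=S^*$. Its expected regret is $\tilde O(s^9)$.
- The event $S_s\not\subset S^*$ contributes at most $4s^{-2}$, by Lemma 3.
- If $S_s\subsetneq S^*$, only probes and surveys incur regret in the blocks. This event has probability at most $2s^{-2}$ and contributes $\tilde O(s^8)$.
- If $S_s=S^*$, Lemma 6 applies.

Let round $n$ lie in stage $s$, so that $\tau_s\sim\log n$. The early stages cost a constant, and the first four contributions sum to $\tilde O(s^{10})=o(\log n)$. Since $\varphi\ge0$ and $\varepsilon$ is arbitrary,
$$R_n\le\mathbb E\Big[\sum_{i\text{ in stages}\le s}H_i\,\varphi(\bar P_i)\Big]+o(\log n),\tag{12}$$
uniformly over adversaries in $K$.

By Lemma 2, $c^*$ attains its maximum on $K$. Taking $\varphi$ equal to this constant proves (6). Consistency follows by taking $K$ to be a singleton, and optimality follows from Theorem 1.

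For (7), let $h$ be bounded and continuous, and put $u_t=\int h\,d(P_{t,x}-P_{\infty,x})$. The partial sums of $u_t$ are $o(t)$, so summation by parts gives $\sum_{t\in i}u_t/t=o(H_i)$. Thus $\bar P_i\to P_\infty$ almost surely. By (12) and dominated convergence, $\limsup R_n/\log n\le\mathbb E[\varphi(P_\infty)]$. Finally, $c^*$ is bounded and upper semicontinuous on $K$, so it is a decreasing limit of continuous functions $\varphi$. ∎

## 3 Applications

Regret and the constants in (3) scale in the same way with $r$, so we state the results in the original units.

**Confounded Linear Bandits.** Consider (1) with $\mathcal X\subset\mathbb R^d$, independent standard Gaussian noise, and $\theta$ in a known compact convex set $\mathcal M$. For a law $G$ on $[-B,B]$, let $P^{\theta,G}$ be the instance with baseline $b\sim G$. These instances form a compact class, and $K_\theta=\{P^{\theta,G}\}_G$ is a separated regime. The quantity $R_n(K_\theta)$ is the regret at $\theta$ under the worst adaptive baseline.

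Suppose that $\theta$ has a unique optimal action $x^*$ and gaps $\Delta(x)$. We assume that $\mathcal M$ is large enough in the following sense:
$$\text{for each }z\ne x^*\text{ there is }\nu_z\in\mathcal M\text{ with }\langle z,\nu_z\rangle>\langle x^*,\nu_z\rangle=\langle x^*,\theta\rangle.\tag{13}$$
Let $\mathcal A=\{\nu\in\mathcal M:\langle z-x^*,\nu\rangle\ge0\text{ for some }z\ne x^*\}$. Let $\kappa_G(u)$ be the relative entropy of the law of $b+\epsilon$ with respect to that of $b+\epsilon+u$. Define $c(\theta,G)$ as the infimum of $\sum_x\alpha(x)\Delta(x)$ over $\alpha\ge0$ subject to
$$\sum_x\alpha(x)\,\kappa_G\big(\langle x-x^*,\nu-\theta\rangle\big)\ge1\quad\text{for all }\nu\in\mathcal A\text{ with }\operatorname{supp}G+\langle x^*,\theta-\nu\rangle\subset[-B,B].\tag{14}$$

**Theorem 7.** *Under (13), Algorithm 1 satisfies*
$$\lim_{n\to\infty}\frac{R_n(K_\theta)}{\log n}=c_B(\theta):=\max_Gc(\theta,G),$$
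*and no consistent policy has a smaller limit inferior.*

*Proof.* Gaussian convolution is injective. Hence $P^{\nu,G'}$ agrees with $P^{\theta,G}$ on $x^*$ exactly when $G'$ is $G$ shifted by $\langle x^*,\theta-\nu\rangle$. In that case the two laws at action $x$ differ by the shift $\langle x-x^*,\nu-\theta\rangle$. By Lemma 10, $c^*(P^{\theta,G})\le c(\theta,G)$.

The program for $c_0(P^{\theta,G})$ is (14) restricted to those $\nu$ for which some $z$ is strictly better than $x^*$. Suppose that $\nu$ appears in (14) and $\langle z-x^*,\nu\rangle\ge0$. Then $z$ is strictly better than $x^*$ at $(1-\delta)\nu+\delta\nu_z$. This point also satisfies the support condition, because the admissible shifts form an interval containing $0$.

Since $\kappa_G$ is continuous, letting $\delta\to0$ shows that $c_0(P^{\theta,G})=c(\theta,G)$. All instances of $K_\theta$ are therefore regular, and Theorem 5 applies. ∎

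For $B=0$ this is the constant of the stationary Gaussian linear bandit. For $B>0$, the adversary has two competing uses for the available range. Spreading $G$ out masks the differences between actions. Concentrating $G$ leaves room to imitate parameters that give $x^*$ a different mean. By Theorem 4, the constant $c_B(\theta)$ is compatible with the worst-case rate of any base policy for (1).

For large $B$, the first effect dominates. Let $c^\circ(\theta)$ be the infimum of $\sum_x\alpha(x)\Delta(x)$ subject to $\frac12\sum_x\alpha(x)\langle x-x^*,\nu-\theta\rangle^2\ge1$ for all $\nu\in\mathcal A$. This is the Gaussian constant for a model with an unknown intercept. The following is proved in Appendix A.3.

**Proposition 8.** *As $B\to\infty$, $\ c_B(\theta)=(1+o(1))\,\dfrac{B^2}{\pi^2}\,c^\circ(\theta)$.*

**The End of Optimism under Confounding.** The second effect is visible in the example used by Lattimore and Szepesvári (2017) and Kirschner et al. (2021). Take
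$$x_1=(1,0),\qquad x_2=(1-\delta,2\delta),\qquad x_3=(0,1),$$
with $0<\delta<1$, $\theta=(1,0)$ and $\mathcal M=[-3,3]^2$. Without confounding, playing the poor action $x_3$ keeps the constant bounded as $\delta\to0$. With confounding there is a sharp threshold:
$$c_B(\theta)=\frac8{(1-2B)^2}\quad\text{if }B<\tfrac12\text{ and }\delta\le(\tfrac12-B)^2,\qquad\qquad c_B(\theta)\ge\frac2\delta\quad\text{if }B\ge\tfrac12.$$

For the upper bound, let $w=\frac12-B>0$, and suppose that $\operatorname{supp}G$ has diameter $2a$. The support condition forces $\nu_1\le1+2B-2a$. Every $\nu\in\mathcal A$ has $\nu_2\ge\nu_1/2$ or $\nu_2\ge\nu_1$. In both cases the shift at $x_3$ is $u=1+\nu_2-\nu_1\ge w+a$. Since $b+\epsilon$ is subgaussian with variance proxy $1+a^2$,
$$\kappa_G(u)\ge\frac{(w+a)^2}{2(1+a^2)}\ge\frac{w^2}2.$$
Thus $\alpha(x_3)=2/w^2$ is feasible for every $G$.

For the lower bounds, let $G$ be the point mass at $B$. If $B<\frac12$, the parameter $\nu=(1+2B,\frac12+B)$ gives the constraint $\alpha(x_2)\delta^2+\alpha(x_3)w^2\ge2$. The cost is then at least $\min(2/\delta,2/w^2)$. If $B\ge\frac12$, the parameter $\nu=(2,1)$ gives $\alpha(x_2)\delta^2\ge2$.

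**Stochastically Constrained Adversaries.** Let $\mathcal P$ contain all instances with rewards in $[0,1]$ and no side observations. Let $K_\Delta$ be the regime of all instances with a given gap vector $\Delta$.

**Theorem 9.** *Algorithm 1 satisfies*
$$\lim_{n\to\infty}\frac{R_n(K_\Delta)}{\log n}=\max_{\max_x\Delta(x)\le p\le1}\ \sum_{x:\Delta(x)>0}\frac{\Delta(x)}{\mathrm{kl}(p-\Delta(x),p)},$$
*and no consistent policy has a smaller limit inferior.*

*Proof.* Let $P\in K_\Delta$ have optimal mean $p$. For suboptimal $x$, let $d_x$ be the infimum of $\mathrm{KL}(P_x\|Q_x)$ over laws $Q_x$ with mean at least $p$. Lemma 10 gives $c^*(P)\le\sum_x\Delta(x)/d_x$.

If $p=1$, this bound is zero. If $p<1$, replacing $Q_x$ by its mixture with a point mass of weight $\delta$ at $1$ makes the mean exceed $p$. It increases the divergence by at most $-\log(1-\delta)$. Changing one action at a time then gives $c_0(P)\ge\sum_x\Delta(x)/d_x$. Hence $P$ is regular.

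By data processing, $d_x\ge\mathrm{kl}(p-\Delta(x),p)$, with equality for Bernoulli rewards. The claim follows from Theorem 5. ∎

The constant is at most $\sum_x1/(2\Delta(x))$ by Pinsker's inequality. The maximum stands outside the sum, although the adversary may change $p$ in response to the learner's allocation. An allocation that depends only on the gaps must be feasible for every $p$, and so pays the sum of the separate maxima. That sum is strictly larger unless one value of $p$ maximizes all the terms.

## 4 Conclusion

The Graves–Lai program determines the optimal logarithmic regret well beyond stationary bandits. As long as the optimal actions stay the same, an adaptive adversary forces no more regret, to first order, than the worst mixture of its moves. The primal-dual view is what lets the learner correct its allocation when the adversary withholds information about particular alternatives.

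The matching lower bound uses regularity, and the lower-order terms in Theorem 5 are not explicit. The construction is also far from practical. It remains open whether a closed-form information gain gives an efficient policy with the constant $c_B(\theta)$ in model (1). Another open question is the exact regret on regimes where some gaps may vanish in some rounds but not in others.

## Appendix A. Additional Proofs and Technical Lemmas

### A.1 The Lower Bound Program

*Proof of Theorem 1.* Fix $P\in K$ and a confusing $Q$. Let $N_x$ count the plays of $x$ in the first $n$ rounds, and let $N=\sum_{x\in S^*}N_x$. By consistency, $\mathbb E_P[n-N]$ and $\mathbb E_Q[N]$ are $o(n^p)$ for all $p>0$. The chain rule and data processing give
$$\sum_{x\notin S^*}\mathbb E_P[N_x]\,\mathrm{KL}(P_x\|Q_x)\ge\mathrm{kl}\big(\mathbb E_P[N]/n,\ \mathbb E_Q[N]/n\big)\ge(1-o(1))\log n.$$
We may assume that $\liminf R_n(\{P\})/\log n$ is finite. Choose a subsequence that attains it and along which $\mathbb E_P[N_x]/\log n\to\alpha(x)$ for all $x\notin S^*$. For every $\delta>0$, the allocation $\alpha+\delta$ satisfies all constraints defining $c_0(P)$, including those with an infinite divergence. Letting $\delta\to0$ proves the claim. ∎

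**Lemma 10.** *The value of (3) does not change if the constraints are imposed only for those $Q\in\mathcal C(S^*)$ with $Q_x=P_x$ for all $x\in S^*$.*

*Proof.* Let $\alpha$ satisfy the restricted constraints, and let $\delta>0$. The sets
$$\Big\{Q:(1+\delta)\sum_{x\notin S^*}\alpha(x)\mathrm{KL}(P_x\|Q_x)+m\sum_{x\in S^*}\mathrm{KL}(P_x\|Q_x)>1\Big\},\qquad m\in\mathbb N,$$
are open and increasing, and they cover the compact set $\mathcal C(S^*)$. One of them therefore contains it. The corresponding allocation is feasible for (3), and its cost is $1+\delta$ times that of $\alpha$. ∎

### A.2 Existence of Plans: Proof of Lemma 2

Let $P$ have optimal set $S$, and let $c>c^*(P)$. We first construct one plan with cost below $c$ and all information gains above $1$. If $\mathcal C(S)$ is empty, put unit mass on an action in $S$ and take $f\equiv2$.

Otherwise, scale a nearly optimal allocation slightly. This gives $\alpha\ne0$ with cost below $c$ and
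$$\min_{Q\in\mathcal C(S)}\sum_x\alpha(x)\mathrm{KL}(P_x\|Q_x)>1.$$
For bounded continuous $f$, write
$$I(f)=\sum_x\alpha(x)\int f(x,\cdot)\,dP_x,\qquad V(f,Q)=\sum_x\alpha(x)\int\big(e^{f(x,\cdot)}-1\big)dQ_x.$$

Fix a nonempty compact convex $N\subset\mathcal C(S)$. The function $I(f)-V(f,Q)$ is concave and sup-norm continuous in $f$. It is affine and continuous in $Q$. By the minimax theorem of Sion (1958) and (2),
$$\sup_f\min_{Q\in N}\big(I(f)-V(f,Q)\big)=\min_{Q\in N}\sum_x\alpha(x)\mathrm{KL}(P_x\|Q_x)>1.$$
Choose $f$ for which the inner minimum exceeds $1$, and define $Z>0$ by $\max_{Q\in N}V(f,Q)=\|\alpha\|_1(Z-1)$. Since $\log Z\le Z-1$, we have $I(f-\log Z)>1$. For small $\delta>0$, the function $f_N=f-\log Z-\delta$ therefore satisfies
$$I(f_N)>1,\qquad\max_{Q\in N}V(f_N,Q)=\|\alpha\|_1(e^{-\delta}-1)<0.$$

The nonempty compact subsets of the compact metrizable space $\mathcal C(S)$ form a compact space in the Hausdorff metric. The convex ones form a closed subfamily, because taking mixtures is continuous. The set $\{Q:V(f_N,Q)<0\}$ is open and contains $N$, so $f_N$ is valid on every set in a Hausdorff neighbourhood of $N$. Finitely many such neighbourhoods cover the family. Their tests, together with $\alpha$, form the required plan.

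To obtain a sequence, consider the open sets
$$O(a,c)=\{P'\in\mathcal P:C_a(P')<c,\ \min_lI_{a,l}(P')>1\},$$
where $a$ ranges over the plans for $S$. The space $\mathcal P$ is second countable. For each rational $c$, countably many plans therefore give the same union $\bigcup_aO(a,c)$. Enumerating these plans over all rational $c$ proves the first claim.

Finally, suppose that $P'\in O(a,c)$ has optimal set $S$. For any $Q\in\mathcal C(S)$, some test $l$ is valid on $\{Q\}$. By (2) and (4),
$$\sum_x\alpha_a(x)\mathrm{KL}(P'_x\|Q_x)\ge I_{a,l}(P')>1.$$
Thus $c^*(P')<c$. On a separated regime $K$ with optimal set $S$, it follows that $\{P'\in K:c^*(P')<c\}=K\cap\bigcup_aO(a,c)$. This set is relatively open, so $c^*$ is upper semicontinuous. ∎

### A.3 Large Baselines: Proof of Proposition 8

Let $u_0$ bound $|\langle x-x^*,\nu-\theta\rangle|$ and $|\langle x^*,\nu-\theta\rangle|$ for all $x\in\mathcal X$ and $\nu\in\mathcal M$. We compare $\kappa_G(u)$ with $\pi^2u^2/(2B^2)$, uniformly over $|u|\le u_0$. The constant $\pi^2$ is the least Fisher information of a density on $[-1,1]$, as in the estimation of a bounded normal mean (Bickel, 1981).

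*Upper bound on $c_B$.* Fix $0<\omega<\pi/2$ and $\delta>0$ with $\omega(1+\delta)<\pi/2$. Let $\chi$ be smooth and compactly supported, with $\chi(v)=-2\omega\tan(\omega v)$ for $|v|\le1+\delta$. On this interval, $-\chi'-\chi^2/2=2\omega^2$.

Put $Y=b+\epsilon$ and $h(y)=(u/B)\chi(y/B)$. By (2) and Taylor expansion,
$$\kappa_G(u)\ge\mathbb E\big[h(Y)-e^{h(Y+u)}+1\big]=\frac{u^2}{B^2}\Big(\mathbb E\big[(-\chi'-\chi^2/2)(Y/B)\big]+O(1/B)\Big).$$
We have $\mathbb P[|Y|>(1+\delta)B]\le\mathbb P[|\epsilon|>\delta B]\to0$. Hence $\kappa_G(u)\ge(2\omega^2-o(1))u^2/B^2$, uniformly in $G$. Inserting this in (14) and letting $\omega\to\pi/2$ gives
$$\limsup_{B\to\infty}c_B(\theta)/B^2\le c^\circ(\theta)/\pi^2.$$

*Lower bound on $c_B$.* Fix $\delta>0$. The density $\cos^2(\pi v/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Multiply its fourth root by a smooth cutoff near $\pm1$ and normalize. This gives a density $\psi^4$, with $\psi$ smooth and compactly supported in $(-1,1)$, whose Fisher information is at most $\pi^2+\delta$. Its score has the finite fourth moment $256\int(\psi')^4$.

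Let $G$ be this law scaled by $B-u_0$. Then every $\nu\in\mathcal A$ satisfies the support condition in (14). Let $q$ be the density of $Y=b+\epsilon$, and let $\sigma=q'/q$. The variable $\sigma(Y)$ is the conditional expectation of the score of $b$ given $Y$. By Jensen's inequality,
$$F:=\mathbb E[\sigma(Y)^2]\le\frac{\pi^2+\delta}{(B-u_0)^2},\qquad\mathbb E[\sigma(Y)^4]=O(B^{-4}).$$

Write $\Lambda(y)=q(y+u)/q(y)$, and take norms with respect to the law of $Y$. We have $\|\Lambda-1\|_1\le u_0\sqrt F\to0$. By data processing, $\|\Lambda\|_4$ is at most its value $e^{3u^2/2}$ for a standard Gaussian. Interpolation gives $\|\Lambda-1\|_2\to0$, uniformly over $|u|\le u_0$.

Now $\kappa_G(u)=\int q\log q-\int q(y+u)\log q(y)\,dy$, and $\kappa_G(0)=\kappa_G'(0)=0$. The Gaussian tails of $q$ justify differentiation and integration by parts. Two applications of Cauchy–Schwarz give
$$\kappa_G''(u)=\int q'(y+u)\sigma(y)\,dy\le\sqrt F\,\Big(F+\|\Lambda-1\|_2\,\mathbb E[\sigma(Y)^4]^{1/2}\Big)^{1/2}\le\frac{\pi^2+\delta+o(1)}{B^2}.$$
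Therefore $\kappa_G(u)\le(\pi^2+\delta+o(1))u^2/(2B^2)$, and
$$c_B(\theta)\ge c(\theta,G)\ge\frac{B^2\,c^\circ(\theta)}{\pi^2+\delta+o(1)}.$$
Letting $\delta\to0$ completes the proof. ∎
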